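\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tF}{\tilde F}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Lloyd's $K$-Means Algorithm Can Be Accelerated:\\
A $t^{-4/3}$ Rate for the Frank-Wolfe Gap and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As a Frank-Wolfe (FW) method, Lloyd's algorithm brings the FW gap below $\eps$ times the initial sum of squared errors (SSE) within $1/\eps$ iterations. We ask whether a method that sees the data only as Lloyd's algorithm does, through the sizes and sums of Voronoi cells, can be faster. We give a deterministic method that needs $\eps^{-3/4}$ such queries on every dataset, up to a polynomial in $K$, the dimension and $\log(R/\eps)$, where $R$ is the normalized radius of the data. The exponent cannot be lowered: for $K=2$ and every $\eta>0$, there is a fixed dimension in which every randomized method needs $\eps^{-3/4+\eta}$ queries, at any prescribed polynomial precision. Lloyd's algorithm itself needs $\eps^{-1+\eta}$ iterations, so it does not make optimal use of its own oracle.
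\end{abstract}

\section{\MakeUppercase{Introduction}}

The standard heuristic for $K$-means clustering is the algorithm of \citet{lloyd}. Each iteration is one pass over the data, which assigns the points to their nearest centers and records the size and sum of each cluster. \citet{pjl} recognized this pass as the linear minimization oracle (LMO) of the FW algorithm for a concave objective. They deduced that the smallest FW gap in $t$ iterations is at most $\mathrm{SSE}_0/t$, whatever the sample size.

It is natural to ask whether $1/t$ is the right rate. For smooth non-convex functions in high dimension, the analogous rate of gradient descent is optimal \citep{carmon}, and the known accelerations assume more smoothness. The $K$-means objective is not even differentiable. It has another kind of structure, however: it averages a \emph{known} loss over an unknown distribution. A pass that contradicts our expectations therefore teaches us something about the whole landscape. This paper determines how much that is worth.

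\paragraph{Contributions.}
\begin{itemize}
\item We give a deterministic method that reaches FW gap $\eps$ with $\mathrm{poly}(K,d,\log(R/\eps))\,\eps^{-3/4}$ calls to Lloyd's oracle (Theorem~\ref{thm:upper}). This is a rate of $t^{-4/3}$ up to logarithms. It requires no smoothness, separation or balance assumption, and it does not depend on the sample size.
\item We prove that the exponent $3/4$ is optimal among randomized methods, already for $K=2$ (Theorem~\ref{thm:lower}(a)).
\item We prove that the exponent of Lloyd's algorithm in the same regime is $1$ (Theorem~\ref{thm:lower}(b)).
\end{itemize}

\paragraph{Relevance.}
Our oracle model contains FW with any step-size rule, its away-step and fully corrective variants, over-relaxation, and the Anderson and quasi-Newton accelerations of Lloyd's algorithm \citep{anderson,yang}. It also describes federated clustering when the server receives only aggregated cluster statistics.

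\paragraph{Setup.}
Let $P$ be the empirical law of $x_1,\dots,x_n\in\R^d$, and let $K\ge2$. Norms $|\cdot|$ are Euclidean. For centers $\mu=(\mu_1,\dots,\mu_K)$ and a possibly fractional membership matrix $w$ with centroids $\nu(w)$, put
\[
F(\mu)=\int\min_k|x-\mu_k|^2\,dP,\qquad
f(w)=\frac1n\sum_{i,k}w_{ik}|x_i-\nu_k(w)|^2,\qquad
g(w)=f(w)-F(\nu(w)).
\]
Empty clusters have arbitrary centers. The quantity $g$ is the FW gap. It is at most the decrease of $f$ in the next Lloyd iteration.

We choose units in which the given seeds satisfy $F(\mu^0)\le1$. The data and the seeds lie in the ball of known radius $R\ge1$ about the origin. For $0<\eps\le1/2$, an \emph{$\eps$-solution} is a $w$ with
\[
g(w)\le\eps\qquad\text{and}\qquad f(w)\le F(\mu^0)+\eps .
\]
The second condition keeps a method from reaching stationarity by making the fit worse, for instance by merging all clusters. Lloyd's algorithm finds an $\eps$-solution within $\lceil1/\eps\rceil$ iterations.

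Given $K$ centers with Voronoi cells $V_k$, \emph{Lloyd's oracle} returns $p_k=P(V_k)$ and $m_k=\int_{V_k}x\,dP$, each with an arbitrary error of size at most $\tau$. The second moment of $P$ is supplied to the same precision. Each call thus gives an approximation $\tF(\mu)$ of
\[
F(\mu)=\int|x|^2dP-\sum_k\big(2\ip{\mu_k}{m_k}-p_k|\mu_k|^2\big).
\]
A \emph{method} makes adaptive calls and outputs a convex combination of the partitions it has queried. Its cost is the number of calls.

\section{\MakeUppercase{Related Work}}

\paragraph{Convergence of $K$-means.}
The closest result is the $1/t$ bound of \citet{pjl}, which builds on \citet{yurtsever}. We know of no earlier bound in this oracle model with an exponent bounded away from $1$ for all $K$ and $d$. Exact termination is a separate question: it can take exponential time \citep{vattani} and takes polynomial smoothed time \citep{amr}.

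\paragraph{Complexity of stationary points.}
A gap of $\eps$ corresponds to a gradient of size $\sqrt\eps$. On this scale, $1/\eps$ is optimal for smooth functions in high dimension \citep{carmon}. On a $D$-dimensional cube, a grid warm start gives $\eps^{-D/(D+2)}$, whose exponent tends to $1$ as $D$ grows \citep{vavasis,bubeck}. Cubic Newton attains $\eps^{-3/4}$ if the Hessian is Lipschitz and available \citep{nesterov}. We obtain the same exponent for a nonsmooth objective by a different mechanism.

\paragraph{Borrowed ideas.}
Learning a synthetic dataset from wrongly predicted answers follows \citet{hardt}. Our weights are sensitivities in the sense of \citet{langberg}, center swaps go back at least to \citet{kanungo}, and linearly corrected subsamples are used by \citet{shamir}. The lower bound combines nested arcs in the manner of \citet{whitney}, the random zero-chain argument \citep{carmon}, and Radon inversion for ridge functions \citep{ongie}. Our base distribution has a property known to characterize Student's $t_2$ law on the line \citep{nevzorov}.

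\section{\MakeUppercase{An Accelerated Method for $K$-Means}}

The method fits a synthetic distribution to all SSE values seen so far and minimizes its SSE in a trust region of radius $s$. Let $\delta\approx\sqrt\eps$. A correct prediction either certifies a solution or lowers $F$ by about $\delta s$. A wrong prediction is due mainly to points that change cluster inside the trust region. Unless an easy improvement exists, these have mass of order $s$, so correcting the error changes the entropy of the fit by about $\delta^2/s$. The number of rounds is then about $1/(\delta s)+s/\delta^2$, which is $\eps^{-3/4}$ for $s=\eps^{1/4}$.

\paragraph{Parameters.}
Let $D=Kd$, $\Lambda=\log(KdR/\eps)$ and $W=D\Lambda$. In this section, constants are absolute and $a\lesssim b$ means $a\le W^Cb$. Fix large constants $C_1\ll C_2$. Dividing $\eps$ by a power of $W$ changes $\Lambda$ by a constant factor, so we may assume $\eps\le W^{-C_2}$. Put
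\[
\beta=W^{-C_1},\quad r=\sqrt{\frac{\eps}{400K}},\quad \delta=\frac{\beta r}{400KD},\quad
s=\eps^{1/4},\quad h=2\sqrt D\,s,\quad \gamma=\frac{\delta s}8,\quad \sigma=\frac{\delta^2}{100}.
\]
All queried centers will have norm $O(R+K)$. Hence $|\tF-F|\le\sigma$ when $\tau\le(\eps/(KdR))^C$.

\paragraph{Local coordinates.}
Let $\tilde p_j$ be the reported cell masses at the seeds, and define
\[
\omega(x)=\min_{j:\ \tilde p_j>2\tau}\big(|x-\mu^0_j|^2+1/\tilde p_j\big).
\]
The function $\sqrt\omega$ is $1$-Lipschitz. Around the current centers $\mu$ we use coordinates $z\in\R^D$ given by
\[
\mu(z)_k=\mu_k+\rho_kz_k,\qquad \rho_k=\sqrt{\omega(\mu_k)},\qquad \ell_x(z)=\min_k|x-\mu(z)_k|^2 .
\]
We write $F(z)$ for $F(\mu(z))$, and $F_Q$ for the objective with $Q$ in place of $P$. With $\phi_x(z)=100\,\omega(x)|z|^2-\ell_x(z)$, define the first and second differences
\[
v_x=\Big(\frac{\ell_x(he_i)-\ell_x(-he_i)}{2h}\Big)_{i\le D},\qquad
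c_x=\sum_{i\le D}\big(\phi_x(he_i)+\phi_x(-he_i)-2\phi_x(0)\big).
\]
The following lemma is proved in Supplemental Section~\ref{sec:geometry}.

\begin{lemma}\label{lem:geometry}
Suppose $F(\mu)\le1$, and let $x\in\R^d$.
\begin{enumerate}
\item[(a)] We have $\int\omega\,dP\le3K$. The ball of radius $3\sqrt{\omega(x)}$ about $x$ has $P$-mass at least $1/(4\omega(x))$.
\item[(b)] On $|z|\le1/4$, the function $\ell_x$ is $130\,\omega(x)$-Lipschitz and $\phi_x$ is convex. Every $k$ attaining the minimum in $\ell_x(z)$ there has $\rho_k^2\le100\,\omega(x)$.
\item[(c)] On $|z|\le s$, the function $\ell_x(z)-\ip{v_x}z$ is $(200\,\omega(x)s+2c_x/s)$-Lipschitz.
\end{enumerate}
\end{lemma}

\paragraph{The algorithm.}
Let $X$ be a finite grid so fine that rounding the data to $X$ changes each queried value of $F$ by at most $\sigma$, and $\int\omega\,dP$ by at most $1$. We can take $\log|X|\lesssim1$. A probability measure $Q$ on $X$ is \emph{consistent} if $\int\omega\,dQ\le4K$ and $|F_Q-\tF|\le2\sigma$ at all centers queried so far. The consistent measures form a shrinking compact convex set that contains the rounded data. Put
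\[
H(Q)=\sum_{x\in X}\omega(x)Q(x)\log\big(\omega(x)Q(x)\big),\qquad
\mathcal E=\{\pm\delta e_i,\ \pm re_i:\ i\le D\}.
\]
A \emph{swap} of centers $\nu$ replaces one $\nu_k$ by $\nu_l\pm2^ie_j/(4\sqrt d)$, where $l\ne k$, $j\le d$ and $1\le2^i\le C(R+K)$. There are $\lesssim1$ swaps.

\begin{algorithm}[Accelerated $K$-means]\label{alg}
Query the seeds, form $\omega$, and set $\mu:=\mu^0$. Repeat the following round.
\begin{enumerate}
\item Query $\mu$. If $\tF(\mu)\le2/5$, multiply all lengths by $\sqrt2$ and restart with seeds $\mu$. At restart number $\lceil\log_2(1/\eps)\rceil$, return the partition of $\mu$ instead.
\item Query $\mu(\pm he_i)$ for $i\le D$. Let $Q$ minimize $H$ over the consistent measures.
\item Set $z:=0$. While $|z|<s/2$ and some $e\in\mathcal E$ has $F_Q(z+e)\le F_Q(z)-\delta|e|$, set $z:=z+e$.
\item Query $\mu(z)$, all its swaps, and $\mu(z+e)$ for $e\in\mathcal E$.
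\item If a query of this round has $\tF\le\tF(0)-\gamma$, \textbf{move}: project its centers onto the ball of radius $R$ and make them the new $\mu$.
\item Otherwise, if $\tF(z)\le\tF(0)+\eps/2$ and $\tF(z+e)\ge\tF(z)-2\delta|e|$ for all $e\in\mathcal E$, \textbf{return} the partition of $\mu(z)$.
\end{enumerate}
\end{algorithm}

Projection cannot increase $F$, so each move lowers $F$ by at least $\gamma-2\sigma\ge\gamma/2$. In particular, $F(\mu)\le1$ throughout. The points $z$ and $z+e$ have norm at most $s$.

\begin{lemma}\label{lem:certificate}
A partition returned in step 6 is an $\eps$-solution.
\end{lemma}

\begin{proof}
Let $\nu=\mu(z)$ have cell masses $p_k$. The round did not move, so $1/4\le F(\nu)\le F(\mu)+\eps\le2$.

We first show that $p_k\rho_k^2\ge\beta$ for all $k$. Otherwise $p_k\omega(\nu_k)<2\beta$ for some $k$. By Lemma~\ref{lem:geometry}(a), a data point within $3\sqrt{\omega(\nu_k)}$ of $\nu_k$ lies in another cell, so another center lies within $6\sqrt{\omega(\nu_k)}$. By Cauchy--Schwarz, deleting $\nu_k$ raises $F$ by at most $72\beta+24\sqrt\beta$.

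Let $\Delta(x)$ be the distance to the remaining centers. Since $\int\Delta^2dP\ge1/4$, a dyadic decomposition gives a length $l=2^i/4$ with $l^2P(\Delta\ge l)\ge c/\Lambda$. A point with $\Delta\ge l$ differs from its center by at least $l/\sqrt d$ in some coordinate. It therefore gains at least $l^2/d$ from one of at most $2Kd$ candidate centers. Some candidate thus gains $c/(2Kd^2\Lambda)\ge100\sqrt\beta$ in total. This swap lowers $F(\nu)$ by at least $\sqrt\beta>\eps+\gamma+2\sigma$ and would have caused a move.

Next, let $\bar\nu$ be the centroids of the cells of $\nu$. Freezing the assignment gives
\[
F(z+u)\le F(z)+\ip au+\sum_kp_k\rho_k^2|u_k|^2,\qquad a_k=2p_k\rho_k(\nu_k-\bar\nu_k),
\]
where $p_k\rho_k^2\le300K$ by Lemma~\ref{lem:geometry}. Step 6 ensures $F(z+e)\ge F(z)-3\delta|e|$ for $e\in\mathcal E$. Taking $u=\pm\delta e_i$ shows that each coordinate of $a$ is at most $303K\delta$ in absolute value. Lloyd's step $u_k=-a_k/(2p_k\rho_k^2)$ therefore has $\|u\|_1\le r$.

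The concave function $u\mapsto F(z+u)-300K|u|^2$ attains its minimum over this $\ell_1$-ball at a vertex. Hence
\[
F(\bar\nu)\ge F(\nu)-3\delta r-300Kr^2\ge F(\nu)-\eps .
\]
The returned $w$ has $f(w)\le F(\nu)\le F(\mu^0)+\eps$ and $g(w)=f(w)-F(\bar\nu)\le\eps$.
\end{proof}

\begin{lemma}\label{lem:learn}
Suppose a round reaches step 6 and does not return. If $Q'$ is the measure chosen in the next round, then $H(Q')-H(Q)\gtrsim\eps^{3/4}$.
\end{lemma}

\begin{proof}
We claim that there are distinct $a,b$ of norm at most $s$ with
\begin{equation}\label{eq:surprise}
\big|(F_{Q'}-F_Q)(a)-(F_{Q'}-F_Q)(b)\big|\ge\tfrac12\delta|a-b|.
\end{equation}
Step 3 guarantees $F_Q(z)-F_Q(0)\le-\delta|z|$. There are three cases.
\begin{itemize}
\item If $|z|\ge s/2$, the absence of a move gives $F_{Q'}(z)-F_{Q'}(0)\ge-\gamma-4\sigma\ge-\delta|z|/2$. Take $(a,b)=(z,0)$.
\item If $\tF(z)>\tF(0)+\eps/2$, then $F_{Q'}(z)>F_{Q'}(0)$. Again take $(z,0)$.
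\item Otherwise $\tF(z)-\tF(z+e)>2\delta|e|$ for some $e\in\mathcal E$, whereas $F_Q(z)-F_Q(z+e)<\delta|e|$. Take $(z+e,z)$.
\end{itemize}
Define the test function
\[
\psi(x)=\frac{\ell_x(a)-\ell_x(b)-\ip{v_x}{a-b}}{|a-b|}.
\]
Both measures fit the queries of step 2, so $|\int v_x\,d(Q'-Q)|\le2\sigma/s$. With \eqref{eq:surprise}, this gives $|\int\psi\,d(Q'-Q)|\ge\delta/4$.

None of the queries of step 2 caused a move. Therefore
\[
\int c_x\,dQ\le800KDh^2+2D(\gamma+4\sigma)\lesssim s^2,
\]
and likewise for $Q'$. Lemma~\ref{lem:geometry}(c) gives $\int|\psi|\,d(Q+Q')\lesssim s$, and Lemma~\ref{lem:geometry}(b) gives $|\psi|\lesssim\omega$. Hence
\begin{equation}\label{eq:variance}
\int\frac{\psi^2}\omega\,d(Q+Q')\lesssim s .
\end{equation}

The midpoint of $Q$ and $Q'$ was consistent when $Q$ was chosen. Using $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ and then Cauchy--Schwarz, we get
\begin{align*}
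H(Q')-H(Q)&\ge H(Q')+H(Q)-2H\Big(\frac{Q+Q'}2\Big)
\ge\sum_x\frac{\omega\,(Q'-Q)^2}{2(Q+Q')}\\
&\ge\frac{\big(\int\psi\,d(Q'-Q)\big)^2}{2\int\psi^2/\omega\,d(Q+Q')}\gtrsim\frac{\delta^2}s\gtrsim\eps^{3/4}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Acceleration]\label{thm:upper}
There is an absolute constant $C$ such that, for every dataset, all seeds and every precision $\tau\le(\eps/(KdR))^C$, Algorithm~\ref{alg} finds an $\eps$-solution with at most
\[
\big(Kd\log(KdR/\eps)\big)^C\,\eps^{-3/4}
\]
calls to Lloyd's oracle.
\end{theorem}

\begin{proof}
Each round makes $\lesssim1$ calls. Between restarts there are at most $2/\gamma\lesssim\eps^{-3/4}$ moves. With $U=\int\omega\,dQ\le4K$, we have $U\log(U/|X|)\le H(Q)\le U\log U$. Thus $H$ has range $\lesssim1$, and it never decreases between restarts. By Lemma~\ref{lem:learn}, the other rounds also number $\lesssim\eps^{-3/4}$.

There are $O(\Lambda)$ restarts, and rescaling changes $R$ and $\tau$ by factors $O(1/\eps)$. A return in step 6 is correct by Lemma~\ref{lem:certificate}. A return in step 1 has $g(w)\le f(w)\le\eps$ in the original units.
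\end{proof}

The entropy minimization does not involve $n$, but the grid is exponentially large in $d$. Access to a few data points removes this cost.

\begin{corollary}\label{cor:sample}
Suppose the method may also draw data points with probabilities proportional to $\omega$, and is told $\int\omega\,dP$. Then, with probability $9/10$, it finds an $\eps$-solution using $\lesssim\eps^{-3/4}$ calls, $\lesssim\eps^{-3/4}$ sampled points and $\mathrm{poly}(W/\eps)$ further arithmetic operations.
\end{corollary}

\begin{proof}
At each start, draw $m$ points and let $Q$ be their importance-weighted empirical measure. In step 3 use $F_Q(z)+\ip{\tilde v-\int v_x\,dQ}z$, where $\tilde v$ is the vector of central differences of $\tF$ from step 2. This function is $\lesssim1$-Lipschitz, so step 3 takes $\lesssim s/\delta^2$ iterations.

Suppose a round fails in step 6. The proof of Lemma~\ref{lem:learn}, with $P$ in place of $Q'$, gives a $\psi$ with
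\[
\Big|\int\psi\,d(Q-P)\Big|\ge\frac\delta4,\qquad \int\frac{\psi^2}\omega\,dP\lesssim s,\qquad |\psi|\lesssim\omega,\qquad |a-b|\gtrsim\eps.
\]
For a fixed $\psi$ with these variance and size bounds, Bernstein's inequality bounds the probability of a deviation $\delta/8$ by $2\exp(-m\delta^2/(W^Cs))$. On $|a-b|\gtrsim\eps$, the function $\psi$ is $(WR/\eps)^C$-Lipschitz in $(\mu,a,b)\in\R^{3D}$, so a net of logarithmic size $\lesssim1$ suffices. For some $m\lesssim s/\delta^2$, with probability $9/10$ no round ever fails.
\end{proof}

\section{\MakeUppercase{The Exponent $3/4$ Is Optimal}}

\begin{theorem}[Lower bounds]\label{thm:lower}
For all $\eta>0$ and $b\ge1$ there is a dimension $d$ such that the following hold for $K=2$, $R=\eps^{-3}$ and all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] Suppose a randomized method makes at most $T$ calls and finds an $\eps$-solution with probability $1/2$, for all seeds, every dataset of size $\eps^{-O(b)}$ and every oracle of precision $\eps^b$. Then $T\ge\eps^{-3/4+\eta}$.
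\item[(b)] There are a dataset and seeds for which Lloyd's algorithm, in exact arithmetic, has FW gap above $\eps$ in each of its first $\eps^{-1+\eta}$ iterations.
\end{enumerate}
\end{theorem}

For large $b$, Theorem~\ref{thm:upper} applies to the same instances and oracles. We start from a distribution for which every hyperplane is a fixed point of Lloyd's algorithm, and engrave a long hidden path into its landscape. Each piece of the path perturbs the density on a slab. The pieces are placed at random, so these perturbations largely cancel and the density stays positive.

The auxiliary notation of the previous section is no longer in force. We choose integers $J$, $M$ and an odd $d$, each large in terms of $\eta$, $b$ and the preceding ones. Constants $c,C$ may depend on all of these. Put
\[
B=\lfloor\eps^{-1/(4J+81)}\rfloor,\quad \kappa=B^{-32},\quad \eps_0=B^{-4J-80},\quad R_0=B^{8J+200},\quad \tau_0=R_0^{-b-10}.
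\]

\paragraph{A flat landscape.}
For a law with mean zero, let $Y(\mu)=\int\max_k(2\ip{\mu_k}x-|\mu_k|^2)$. If the second moment is finite, then $F=\int|x|^2-Y$. Write two distinct centers as $(t\pm l)\theta+v$, with $|\theta|=1$, $l>0$ and $v\perp\theta$. With $A=\int|\ip\theta x-t|$, direct expansion gives
\begin{equation}\label{eq:reduced}
Y=V-(l-A)^2-|v|^2,\qquad V:=A^2-t^2 .
\end{equation}
The value $V$ depends only on the bisecting hyperplane.

Write $\br x=(1+|x|^2)^{1/2}$, and let $p_0\propto\br x^{-d-2}$. Its one-dimensional marginals have density $\frac12\br t^{-3}$. Hence $A=\br t$ and $V\equiv1$.

Write $x=(x',x_d)$, and identify $q=(q',q_d)\in\R^d$ with the hyperplane $x_d=\ip{q'}{x'}+q_d$. Then $V(q)=1+\varphi$ exactly when
\begin{equation}\label{eq:Gamma}
\int|x_d-\ip{q'}{x'}-q_d|=\Gamma(q,\varphi):=\big(\br{q'}^2(1+\varphi)+q_d^2\big)^{1/2}.
\end{equation}
For smooth $a$ supported in a fixed ball, define
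\[
\cS a(\theta,t)=\partial_t^{d+1}\int_{\ip\theta q=t}a,\qquad
\cT a(x)=\frac{(-1)^{(d-1)/2}}{2(2\pi)^{d-1}}\,\br{x'}^{-d-2}\,\cS a\Big(\frac{(x',1)}{\br{x'}},\frac{x_d}{\br{x'}}\Big).
\]
The next lemma is a form of Radon inversion (proof in Supplemental Section~\ref{sec:radon}).

\begin{lemma}\label{lem:radon}
We have $|\partial_t^i\cS a|\le C\|\nabla^{d+2+i}a\|_{L^1}$ for $i\ge0$. The function $\cT a$ vanishes unless $|x_d|\le C\br{x'}$, and for each $x'$ it is orthogonal to quadratic polynomials in $x_d$. Moreover,
\[
\int|x_d-\ip{q'}{x'}-q_d|\,\cT a(x)\,dx=a(q).
\]
The mass and first moment of $\cT a$ on either side of $q$ are linear functions of $a(q)$ and $\nabla a(q)$. They vanish for hyperplanes parallel to $e_d$.
\end{lemma}

\paragraph{A random maze.}
We also write $q=(z,y)$, with $z\in\R$ and $y=(y^\circ,y^*)\in\R^2\times\R^{d-3}$. We call $(z,y^\circ)$ the public coordinates and $y^*$ the secret ones. Put
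\[
L=B^3,\qquad \rho=\frac1{40B},\qquad \alpha=\frac1{32B^3}.
\]
Fix a smooth, radially nonincreasing $\chi$ that equals $1$ for $|y|\le2$, vanishes for $|y|\ge3$, and satisfies $\min(\chi,1-\chi)\le C|\nabla\chi|$. The usual cutoff built from $e^{-1/t}$ qualifies. Let $\psi(y)=(1-|y|^2/18)\chi(y)$.

Divide $[\frac14,\frac12]\times[0,\frac14]^2$ into $L$ cubes of side $10\rho$. Number their centers $(z_c,y_c^\circ)$ so that $z_c$ is nondecreasing. If cube $c$ is number $i\in\{0,\dots,B^2-1\}$ in its $z$-layer, set $t_c=z_c-\frac52\rho+(4i+1)\alpha$. The intervals $[t_c-\alpha,t_c+3\alpha]$ follow one another without overlap.

Choose smooth functions $\varphi_c$ with $\varphi_c'\ge\alpha/\rho$ and $|\varphi_c^{(i)}|\le C_i\rho^{1-i}$ for $i\ge1$, such that
\[
\varphi_c(z)=t_c+\tfrac\alpha\rho(z-z_c)\ \text{ if }|z-z_c|\le\rho,\qquad \varphi_c(z)=z\ \text{ if }|z-z_c|\ge4\rho .
\]
Let $\chi_0$ be a cutoff equal to $1$ on $|y|\le3/4$ and to $0$ on $|y|\ge7/8$. The \emph{clock} is
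\[
\zeta(z,y)=z+\chi_0(y)\sum_c(\varphi_c(z)-z)\,\chi\big((y^\circ-y_c^\circ)/\rho\big).
\]
The summands have disjoint supports, so $\partial_z\zeta\ge\alpha/\rho$ and $|\nabla\zeta|\le C$.

A \emph{gadget} of positive depth has $L$ children $G_c$, which are independent gadgets of depth one less. It has \emph{position keys} $\xi_c=(y_c^\circ,\xi_c^*)$ for $c\le L$ and an \emph{exit key} $\xi_{L+1}=(0,\xi_{L+1}^*)$. All secret parts are independent and uniform in the ball of radius $1/4$. The gadget is the function $G(z,y)=S(\zeta(z,y),y)$ for $z\in[-\frac14,2]$, where
\[
S(t,y)=-t+\underbrace{u(t)\,\chi\Big(\frac{y-\xi_c}\rho\Big)}_{\text{mesa}}
+\underbrace{\lambda(t)\,\psi\Big(\frac{y-\xi_c}\rho\Big)}_{\text{peak}}
+\underbrace{e(t)\,\chi\Big(\frac{y-o(t)}{r(t)}\Big)}_{\text{ridge}},\qquad e=1+2t-u-\lambda .
\]
Initially $u=\lambda=0$, $o=0$ and $r=\rho$. These parameters change only as listed below, each time along an affine rescaling of one fixed smooth monotone step function.
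\begin{enumerate}
\item On $[\frac1{16},\frac18]$, $r$ shrinks to $\rho^2$. On $[\frac18,\frac3{16}]$, $o$ travels to $\xi_1$.
\item For $c=1,\dots,L$:
\begin{itemize}
\item On the successive thirds of $[t_c-\frac\alpha4,t_c]$, first $\lambda$ rises to $\alpha/4$, then $u$ rises to $1+2t_c-\alpha$, then $\lambda$ returns to $0$.
\item On $[t_c,t_c+\alpha]$, the ridge is replaced by $\alpha(G_c(\hat z,\hat y)+\hat z)$, where $\hat z=(t-t_c)/\alpha$ and $\hat y=(y-\xi_c)/\rho$. It resumes at $o=\xi_c+\rho\xi'$, where $\xi'$ is the exit key of $G_c$.
\item On $[t_c+\alpha,t_c+2\alpha]$, $u$ sinks to $0$. On $[t_c+2\alpha,t_c+3\alpha]$, $o$ travels to $\xi_{c+1}$.
\end{itemize}
\item On $[\frac58,\frac34]$, $r$ grows back to $\rho$.
\end{enumerate}
A gadget of depth $0$ has $\zeta=z$, omits item 2, and has only an exit key $\xi_1$.

Every gadget equals $-z$ for $|y|\ge7/8$. Near $z=0$ and $z=1$ it equals $-z+(1+2z)\chi((y-o)/\rho)$, where $o$ is $0$ and the exit key, respectively. The substitution in item 2 is therefore smooth. The clock stretches each child to a round shape: on the \emph{cylinder} $[z_c,z_c+\rho]\times\{|y-\xi_c|\le\rho\}$,
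\begin{equation}\label{eq:similar}
G(z,y)=1+t_c-\alpha+\alpha\,G_c\big((z-z_c)/\rho,\ (y-\xi_c)/\rho\big).
\end{equation}

Take a gadget of depth $J$. We say that it has level $0$, its children have level $1$, and so on. Multiply it by a fixed cutoff that equals $1$ on $[-\frac18,\frac32]\times\{|y|\le1\}$ and is supported in $(-\frac14,2)\times\{|y|<2\}$. Finally, compress the secret directions by substituting $B^3y^*$ for $y^*$. Call the result $\Psi$. It is supported in $|q|<3$, with $\Psi(0)=1$, $|\Psi|\le3$ and $|\nabla\Psi|\le CB^6$.

Order the keys recursively: $\xi_1$, the keys of $G_1$, $\xi_2$, the keys of $G_2$, and so on. Their number $N$ lies between $B^{3J}$ and $CB^{3J}$. Expanding the recursion writes $G+z$ as a sum of \emph{terms}. These are the clock correction of each gadget, and its mesa, peak and ridge during each single phase. The \emph{rank} of a term is the largest index of a key on which it depends. Let $U_m$ be the union of the closed supports of the terms of rank $m$, after compression.

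Let $\Theta$ be a cutoff equal to $1$ on $|q|\le3$ and to $0$ on $|q|\ge4$. Define
\[
a^0=\Gamma(q,\kappa_0\Theta)-\Gamma(q,0),\qquad a=\Gamma(q,\kappa_0\Theta+\kappa\Psi)-\Gamma(q,\kappa_0\Theta),
\]
where the constant $\kappa_0>0$ is so small that $|\cT a^0|\le p_0/4$. Supplemental Section~\ref{sec:maze} proves the three properties that we need.

\begin{lemma}\label{lem:maze}
The maze has the following properties as $B\to\infty$.
\begin{enumerate}
\item[(a)] If $\Psi(q)>7/8$ and $z<3/2$, then $|\nabla\Psi(q)|\ge cB^{-2J-6}$. If $\Psi(q)>0$ and $z>1$, then $q\in U_N$.
\item[(b)] Fix a procedure that evaluates $(\Psi,\nabla\Psi)$ adaptively at no more than $B^{5J}$ points. With probability $1-o(1)$, for every $m$, its first point in $U_m\cup\dots\cup U_N$, if there is one, avoids $U_{m+1}\cup\dots\cup U_N$.
\item[(c)] There is a random smooth $\bar a$, supported in $|q|\le3$, with
\[
\|\bar a\|_{C^1}\le CB^{3J+3-d},\qquad \|\nabla^{d+2+M}(a-\bar a)\|_{L^1}\le CB^{(J+6)(M+5)},
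\]
such that $\sup|\cS(a-\bar a)|\le C/B$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\paragraph{The hard distribution.}
Let $\Delta a(q)=a(q)-a(q-10e_d)$. On the event in (c), let $P_\infty$ have density
\[
p_0+\cT a^0+\cT\Delta^M(a-\bar a).
\]
By Lemma~\ref{lem:radon}, this lies between $p_0/2$ and $3p_0/2$ and has mass one and mean zero. By \eqref{eq:Gamma} and the choice of $d$, its landscape satisfies
\begin{equation}\label{eq:landscape}
V=1+\kappa_0\Theta+\kappa\Psi+O(\tau_0)\ \text{ in }C^1(|q|\le4),\qquad V\le1+C\kappa\ \text{ at all other hyperplanes.}
\end{equation}

The differences make the secret part of the density decay quickly. Indeed, $\cT$ commutes with shifts in the last coordinate, so
\[
|\cT\Delta^M(a-\bar a)|\le CB^{(J+6)(M+5)}\br{x'}^{-d-2-M}.
\]
The integral of this function against $1+|x|$ over $|x'|>R_0$ is $O(R_0^{(3-M)/2})=o(\tau_0)$.

Let $P_0$ be $P_\infty$ conditioned on $\Omega=\{|x'|\le R_0,\ |x_d|\le CR_0\}$, with $C$ large. By Lemma~\ref{lem:radon}, $P_0$ has mean zero. Its second moment is $\Theta(\log B)$, and neither this moment nor $Z=P_\infty(\Omega)$ depends on the keys.

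Define the \emph{ideal oracle} to report the half-space moments of
\[
Z^{-1}\big[(p_0+\cT a^0)1_\Omega+\cT\Delta^Ma\big].
\]
Its answers are within $\tau_0$ of those for $P_0$. The translates in $\Delta^Ma$ have disjoint supports, so each answer can be computed from one evaluation of $(\Psi,\nabla\Psi)$.

Call a law $P$ on $\Omega$ \emph{faithful} if its second moment and all its half-space masses and first moments are within $\tau_0$ of those of $P_0$, and
\begin{equation}\label{eq:slab}
\int\frac{(1+|x|)^2}{\operatorname{dist}(x,\Pi)+\eps_0}\,dP\le C\log B\qquad\text{for every hyperplane }\Pi .
\end{equation}
The law $P_0$ is faithful, because the hyperplane integrals of $\br x^{-d}$ are uniformly bounded. The integrands in this definition are bounded by a power of $R_0$ and form semialgebraic families of fixed complexity. By the Vapnik--Chervonenkis inequality, some sample of $R_0^{O(b)}$ points from $P_0$ is faithful too.

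\begin{lemma}\label{lem:exit}
Let $P$ be faithful, let $\mu^0=\pm(1+\kappa_0+\kappa)^{1/2}e_d$, and suppose $f(w)\le F(\mu^0)+\eps_0$. Then both clusters have mass at least $c$. Their centroids are bounded and at least $1$ apart, and their bisector $q$ has $\Psi(q)>0.9$. If also $g(w)\le\eps_0$, then every point within $C\tau_0$ of $q$ lies in $U_N$.
\end{lemma}

\begin{proof}
Both clusters are nonempty, since $f(w)$ is below the total variance. Let $\nu=\nu(w)$. The centroid of the heavier cluster has norm at most $2\int|x|\,dP\le C$. The integrand of $Y(\nu)$ is thus at least $-C(1+|x|)$, and the part of $P_\infty$ outside $\Omega$ contributes at least $-C/R_0$. Since $F(\nu)\le f(w)$, the value under $P_\infty$ satisfies
\[
Y_\infty(\nu)\ge1+\kappa_0+\kappa-2\eps_0 .
\]
By \eqref{eq:reduced} and \eqref{eq:landscape}, $\Psi(q)>0.9$ and $(l-A)^2+|v|^2\le3\kappa$. The centroids are therefore close to $(t\pm A)\theta$, with $A^2\ge1+t^2$ and $A$ bounded. Their weighted mean is $O(\tau_0)$, so both masses are at least $c$.

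Let $\pi(x)$ be the weight that $w$ gives to the centroid farther from $x$. Then $\int\pi\operatorname{dist}(x,q)\,dP\le g(w)$. Put $I=\int(1+|x|)\pi\,dP$. Cauchy--Schwarz and \eqref{eq:slab} give
\[
I^2\le C(g(w)+\eps_0I)\log B .
\]
If $g(w)\le\eps_0$, it follows that $I\le C\sqrt{\eps_0\log B}$.

We have $\nabla_{\nu_k}Y_\infty=2\int_{V_k}(x-\nu_k)\,dP_\infty$ and $\int w_k(x)(x-\nu_k)\,dP=0$. Hence $|\nabla Y_\infty(\nu)|\le CI+C/R_0$. Differentiating \eqref{eq:reduced} in $l$, in $v$ and then in $q$ gives
\[
|\nabla V(q)|\le C|\nabla Y_\infty(\nu)|\le CB^{-2J-40}\sqrt{\log B}.
\]
If $z<3/2$, then \eqref{eq:landscape} and Lemma~\ref{lem:maze}(a) would give $|\nabla V(q)|\ge cB^{-2J-38}$. So $z\ge3/2$. Nearby points have $z>1$ and $\Psi>0$, and hence lie in $U_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Draw the keys, take a faithful sample as the dataset, and answer with the ideal oracle. Dividing all lengths by $C\sqrt{\log B}$ gives $F(\mu^0)\le1$, radius at most $\eps^{-3}$ and errors at most $\eps^b$. An $\eps$-solution of the rescaled instance satisfies both hypotheses of Lemma~\ref{lem:exit}, because $C\eps\log B\le\eps_0/2$.

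Suppose a method makes at most $B^{3J}-2$ calls. Append one call at the centroids of its output, as computed from the answers. If the output is an $\eps$-solution, this call evaluates $\Psi$ in $U_N$ by Lemma~\ref{lem:exit}. By Lemma~\ref{lem:maze}(b), with probability $1-o(1)$, reaching $U_N$ takes at least $N\ge B^{3J}$ evaluations. Averaging over the keys gives an instance on which the method succeeds with probability $o(1)$. Finally, $3J/(4J+81)\to3/4$ as $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Run Lloyd's algorithm with the ideal oracle for $T=B^{4J-5}$ steps. Denote its centers, bisectors and partitions by $\mu^t,q^t,w^t$. Fix keys for which the events of Lemma~\ref{lem:maze}(b,c) hold.

Apply Lemma~\ref{lem:exit} inductively to $P_0$. It shows that $\mu^{t+1}$ is within $C\tau_0$ of $\nu(w^t)$ and that
\[
F(\mu^{t+1})\le F(\mu^t)-c|\mu^{t+1}-\mu^t|^2-g(w^t)+C\tau_0 .
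\]
The total decrease of $F$ is bounded, so $\sum_t|q^{t+1}-q^t|^2\le C$. The path of bisectors therefore has length at most $C\sqrt T$.

Before reaching $U_N$, this path must visit every $U_m$. In particular it must visit the cylinders of all $L^{J-1}$ gadgets of level $J-1$, since each contains the set $U_m$ of its first key. These cylinders are at least $\rho^{J-1}$ apart in the public coordinates. The required length is thus at least $cB^{2J-2}>C\sqrt T$. So $U_N$ is never reached, and $g(w^t)>\eps_0$ for all $t<T$.

It remains to make the ideal answers exact. The value $f(w^t)$ drops by at least $\eps_0/2$ per step and is Lipschitz in $q^t$. The hyperplanes $q^0,\dots,q^T$ are therefore pairwise $c\eps_0$ apart. Let $\sigma=\eps_0^2$, and let $X_t$ be the set of $|x'|\le1$ above which $q^t$ has vertical distance more than $2\sigma$ from all the other hyperplanes. This set omits a fraction $O(T\sigma/\eps_0)=o(1)$ of the unit ball.

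Above each $x'\in X_t$, perturb the density within distance $\sigma$ of $q^t$, with zero net mass and zero net first moment on that vertical segment. This affects no other hyperplane's moments. On the upper half of the segment we may prescribe a mass that is affine in $x'$ and a constant vertical moment. These $d+1$ parameters correct any $O(\tau_0)$ discrepancy for $q^t$. The density changes by $O(\tau_0/\sigma^2)=o(1)$ and stays positive.

Exact Lloyd iterations on the corrected law now follow $\mu^t$, with gaps above $2\eps_0/3$. Cut $\Omega$ by the $T+1$ hyperplanes and a unit grid, and replace each piece by an atom at its centroid. The half-space moments are unchanged, and no atom lies on a bisector. Sufficiently close rational weights therefore give a finite dataset, with repetitions, that has the same partitions and gaps above $\eps_0/2$. Rescale as in part (a), and note that $(4J-5)/(4J+81)\to1$.
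\end{proof}

\section{\MakeUppercase{Discussion \& Implications}}

\paragraph{Discussion.}
The FW analysis gives the correct worst-case exponent for Lloyd's algorithm, but a better exponent is attainable with the same oracle. Both of our bounds reflect one balance. A path of $N$ steps of length $s$ and slope $\delta$ needs $N\delta s\le1$ to fit into the range of the objective. It needs $N\delta^2/s\le1$ to remain unpredictable. Up to lower-order factors, the largest such $N$ is $\delta^{-3/2}$.

\paragraph{Practical Implications.}
The gain comes from remembering all earlier passes in the form of a distribution. After the first call of each start, Algorithm~\ref{alg} uses nothing but SSE values. Corollary~\ref{cor:sample} shows that a small subsample, corrected by full passes, can serve the same purpose in polynomial time.

\paragraph{Limitations.}
Unlike the $1/t$ bound, Theorem~\ref{thm:upper} carries a polynomial factor in $K$, $d$ and $\log(R/\eps)$. We have not optimized it and report no experiments. The lower bound is for $K=2$ and polynomial precision. It does not exclude smaller exponents for larger $K$, whose cells reveal more, or for methods that read individual data points. The best rate with no dependence on $d$ is also not determined here.

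\appendix
\section{\MakeUppercase{Supplementary Proofs}}

\subsection{Proof of Lemma~\ref{lem:geometry}}\label{sec:geometry}

(a) If $\tilde p_j>2\tau$, then $\tilde p_j/2\le p_j\le3\tilde p_j/2$. The other cells have total mass at most $3K\tau$, and $\omega\le4R^2+2K$ on the data. Hence
\[
\int\omega\,dP\le1+\tfrac32K+3K\tau(4R^2+2K)\le3K .
\]
Let $l=\sqrt{\omega(x)}$, and let $j$ attain the minimum in $\omega(x)$. Then $|x-\mu_j^0|\le l$ and $p_j\ge1/(2l^2)$. By Markov's inequality, the points farther than $2l$ from their seed have mass at most $1/(4l^2)$. The rest of cell $j$ lies within $3l$ of $x$.

(b) Some $\mu_k$ lies within $5l$ of $x$, since otherwise (a) gives $F(\mu)>1$. For every $k$ we have $\rho_k\le l+|x-\mu_k|$. Thus $\sqrt{\ell_x(z)}\le6.5\,l$ on $|z|\le1/4$. An index attaining the minimum there satisfies $|x-\mu_k|-\rho_k/4\le6.5\,l$, whence $|x-\mu_k|\le9l$ and $\rho_k\le10l$. The active gradients have norm at most $2\cdot10l\cdot6.5\,l=130l^2$, and $\phi_x$ is a maximum of convex quadratics.

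(c) Let $u$ be a subgradient of $\phi_x$ at $0$, and put $\hat\phi(z)=\phi_x(z)-\phi_x(0)-\ip uz\ge0$. Its values at the points $\pm he_i$ sum to $c_x$. So $\hat\phi\le c_x$ on their convex hull, which contains the ball of radius $2s$. By convexity, $\hat\phi$ is $(c_x/s)$-Lipschitz on $|z|\le s$. Its vector of central differences is $-(u+v_x)$, so $|u+v_x|\le c_x/(2h)$. The claim follows from
\[
\ell_x(z)-\ip{v_x}z=100\,\omega(x)|z|^2-\hat\phi(z)-\ip{u+v_x}z+\text{const}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:radon}}\label{sec:radon}

The first bound follows from $|\partial_t^i\cS a|\le\int|\partial_t^{i+1}\cS a|\,dt$. The support statement is immediate, and together they give $|\cT a|\le C_a\br x^{-d-2}$. If $c_d$ is the constant in the definition of $\cT$, then
\[
\cT a(x)=c_d\,\partial_{x_d}^{d+1}\int a\big(q',x_d-\ip{q'}{x'}\big)\,dq' .
\]
This gives the orthogonality, and hence the statement about hyperplanes parallel to $e_d$.

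Let $E(q)=\int\cT a(x',q_d+\ip{q'}{x'})\,dx'$. Take Fourier transforms in $q_d$ and apply Fourier inversion in $x'$. At frequency $\omega\ne0$,
\[
\hat E(q',\omega)=c_d(i\omega)^{d+1}(2\pi/|\omega|)^{d-1}\hat a(q',\omega)=-\tfrac12\omega^2\hat a(q',\omega),
\]
because $d$ is odd. Thus $E=\frac12\partial_{q_d}^2a$, and $\int|t-q_d|E(q',t)\,dt=a(q)$.

This identity and its derivatives in $q$ give the integrals of $(1,x)\,\cT a$ against $\operatorname{sign}(x_d-\ip{q'}{x'}-q_d)$. Since $\cT a$ has zero mass and mean, they determine the half-space moments. \qed

\subsection{Proof of Lemma~\ref{lem:maze}}\label{sec:maze}

\paragraph{(a) No critical points.}
We show that $|\nabla S|\ge c\alpha^2$ outside the children. Let $\chi_1,\psi_1,\chi_2$ be the profiles of the mesa, peak and ridge. For $t\in[t_c,t_c+\alpha]$ and $|y-\xi_c|\ge\rho$, we have $\partial_tS=-1$.

At all other times, $e\ge\alpha/4$ and $|u'|+|o'|+|r'|\le C/\alpha$. Suppose $|\nabla_yS|\le c_0\alpha^2$ for a small constant $c_0$. On the support of the ridge, the other profiles are absent, constant in $y$, or concentric with it and radially nonincreasing. Their gradients therefore cannot cancel that of the ridge, and
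\[
\min(\chi_2,1-\chi_2)\le Cc_0\alpha .
\]

First let $t\in[t_c-\alpha/4,t_c]$. Then
\[
\partial_tS=-1+u'\chi_1+\lambda'\psi_1+(2-u'-\lambda')\chi_2 .
\]
Since $\lambda\ge0$ and $|\lambda''|\le C/\alpha$, we have $|\lambda'|\le C\sqrt{\lambda/\alpha}\le C$.
\begin{itemize}
\item If $\chi_2$ is near $1$, then $\chi_1=1$ and $\psi_1=1-O(\rho^2)$. Hence $\partial_tS\ge1/2$.
\item If $\chi_2$ is near $0$, then $|y-\xi_c|\ge2\rho^2$, so $|\nabla_y\psi_1|\ge\frac29\chi_1$ and $\lambda\chi_1\le Cc_0\alpha^2$. As $u'\ne0$ only when $\lambda=\alpha/4$, we get $|u'|\chi_1\le Cc_0$ and $|\lambda'|\psi_1\le C\sqrt{c_0\alpha}$. Hence $\partial_tS\le-1/2$.
\end{itemize}

At the remaining times, $\lambda=0$ and $u'\le0$. Off the ridge, $\partial_tS=-1+u'\chi_1\le-1$. On the ridge,
\[
\partial_tS=-1+u'+(2-u')\chi_2+e\,\partial_t\chi_2,\qquad |e\,\partial_t\chi_2|\le(C/\alpha)|\nabla_yS| .
\]
This is at least $1/2$ if $\chi_2$ is near $1$, and at most $-1/2$ if $\chi_2$ is near $0$.

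Composing with the clock loses at most a factor $c\alpha/\rho$ outside the children. By \eqref{eq:similar}, entering a child multiplies gradients by exactly $\alpha/\rho$. Gadgets of depth $0$ have no clock. By induction,
\[
|\nabla G|\ge c\alpha^2(\alpha/\rho)^J\ge cB^{-2J-6},
\]
and compression cannot decrease this. If $\Psi>7/8$, then $z>-1/8$ and $|y|<1$ before compression. If also $z<3/2$, the cutoff equals $1$ nearby. For $z>1$, the only positive contribution to $G$ is the final ridge, which has rank $N$.

\paragraph{(b) Hiding.}
We claim that, for each fixed point $q$ and each $m\ge2$,
\begin{equation}\label{eq:hide}
\Pr(q\in U_m\mid\text{keys }1,\dots,m-2)\le CB^{3-d}.
\end{equation}
There are $O(1)$ terms of rank $m$. For each, membership of $q$ in its support confines the secret part of key $m$ or key $m-1$ to a ball of radius $6\rho$, given the other keys. To see this, consider the three kinds of term.
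\begin{itemize}
\item A term other than a traveling ridge lies within $3\rho$ of key $m$, in the coordinates of the gadget that owns this key.
\item The first travel of a gadget lies in its cylinder, whose position key is key $m-1$.
\item A later travel lies within $3\rho^2$ of $(1-\vartheta)(\xi_c+\rho\xi')+\vartheta\xi_{c+1}$. Here $\xi'$ and $\xi_{c+1}$ are keys $m-1$ and $m$, and $\vartheta$ is determined by the public coordinates of $q$. One of $\vartheta$ and $1-\vartheta$ is at least $1/2$.
\end{itemize}
Such a ball has probability at most $(24\rho)^{d-3}\le B^{3-d}$, which proves \eqref{eq:hide}.

Fix the procedure's random bits. For each $m\ge0$, run it with all terms of rank above $m$ deleted, answering $0$ wherever the resulting function is not differentiable. This run depends only on the first $m$ keys. By \eqref{eq:hide}, except with probability $CN^2B^{5J+3-d}=o(1)$, every such run avoids $U_{m+2}\cup\dots\cup U_N$.

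The true run makes the same queries as run $m-1$ up to and including its first point in $U_m\cup\dots\cup U_N$. That point therefore avoids $U_{m+1}\cup\dots\cup U_N$.

\paragraph{(c) Cancellation.}
Let $a^{(j)}$ be defined like $a$, but with each gadget of level $j$ replaced by the depth-$0$ gadget with the same exit key. Then $a^{(J)}=a$, and
\[
a=a^{(1)}+\sum_{j=1}^{J-1}\ \sum_{v\text{ of level }j}a_v ,
\]
where $a_v$ is the smooth part of $a^{(j+1)}-a^{(j)}$ supported in the cylinder of $v$.

Let $\mathcal F_j$ be generated by the position keys of the gadgets of levels at most $j$. Given $\mathcal F_{j-1}$, a function $a_v$ of level $j$ depends only on the position key of $v$, the keys of $v$, and the exit keys of its children. These functions are therefore conditionally independent. Define
\[
\bar a=\sum_{j=1}^{J-1}\ \sum_{v\text{ of level }j}\mathbb E[a_v\mid\mathcal F_{j-1}].
\]

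\emph{Derivative bounds.} In the coordinates of $v$, each term entering $a_v$ has a width $\varrho\in[\rho^3,1]$, where the background and the clock have width $1$. A public derivative costs a factor at most $CB^3/\varrho$. After compression, so does a secret derivative. By \eqref{eq:similar} and the chain rule,
\[
|\nabla^ia_v|\le C\kappa\alpha^j\big(B^3/(\rho^j\varrho)\big)^i,
\]
where $\varrho$ is the smallest width present at the point.

For fixed public coordinates, $O(1)$ terms are present. A term of width $\varrho$ occupies secret volume at most $C(\rho^j\varrho/B^3)^{d-3}$, and the public volume is $O(\rho^{3j})$. Integrating gives, for $i\ge0$,
\begin{equation}\label{eq:norm}
\|\nabla^{d+2+i}a_v\|_{L^1}\le C\kappa\,\alpha^j\rho^{-j(i+2)}B^{6(i+5)} .
\end{equation}
The exponents do not depend on $d$, which is the purpose of the compression. The same bound with $j=0$ holds for $a^{(1)}$.

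Summing \eqref{eq:norm} with $i=M$, and using $L\alpha\le1$, gives the stated bound on $\nabla^{d+2+M}(a-\bar a)$. Moreover, $\|a_v\|_{C^1}\le1$, and a fixed point lies in the cylinder of $v$ with conditional probability at most $(4\rho)^{d-3}$. This gives the bound on $\|\bar a\|_{C^1}$.

\emph{Counting.} Fix a hyperplane $\Pi$ in $q$-space, and let $n_j$ be the number of level-$j$ cylinders that it meets. In the uncompressed coordinates of a parent, $\Pi$ meets child $c$ only if it passes within $2\rho$ of $(z_c,\xi_c)$.
\begin{itemize}
\item If the secret part of its unit normal has norm at least $1/2$, this has probability at most $C\rho$ for each $c$.
\item Otherwise the public part has norm at least $1/2$. For any common value of the secret parts, at most $CB^2$ of the $B^3$ grid points then qualify, and the secret parts are identically distributed.
\end{itemize}
In both cases $\mathbb E[n_j\mid\mathcal F_{j-1}]\le CB^2n_{j-1}$. By Chernoff's bound, $n_j\le CB^{2j}$ for all $j$, except with probability $Ce^{-cB^2}$.

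\emph{Concentration.} By \eqref{eq:norm} and Lemma~\ref{lem:radon}, $|\cS a_v(\Pi)|\le h_j:=C\kappa B^{30-j}$. This value is zero unless $\Pi$ meets the cylinder of $v$. When $n_{j-1}\le CB^{2j-2}$, the conditional variances at level $j$ thus sum to at most $Ch_j^2B^{2j}$.

By Bernstein's inequality, the centered sum at level $j$ is at most $h_jB^{j+1}\le C/B$ in absolute value, except with probability $2e^{-cB^2}$. The term $a^{(1)}$ contributes $O(B^{-2})$. Finally, $\cS(a-\bar a)$ is $B^{C}$-Lipschitz on the compact set of hyperplanes that meet its support. A union bound over a net of size $B^C$ completes the proof. \qed

\end{document}
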